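\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bc}{\mathcal{B}_c}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{An Elementary Proof of Duality and the Allpass Property in Optimal Disturbance Rejection for LTV Systems on $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Djouadi's duality and allpass theorem for linear time-varying (LTV) systems acting on scalar, one-sided, square summable signals. The underlying problem is to approximate a bounded operator by causal ones. We construct an optimal error one row at a time, keeping the rows orthogonal and of equal length. The construction uses only Pythagoras' theorem, the Riesz representation theorem and a dimension count. It gives at once an optimal Youla parameter, the trace duality formula, Arveson's distance formula for this setting, and an optimal error that is a multiple of a co-isometry. When the given operator is compact, the dual optimum is attained at rank one. The time-varying (TV) Hankel formula follows, and the same construction proves the Hankel--Toeplitz formula for the mixed sensitivity problem in its reduced, isometric form.
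\end{abstract}

\section*{Mathematical Preliminaries and Notation}
\begin{itemize}
\item As in \cite{dj}, $\ell^2$ consists of the square summable scalar sequences $x=(x_0,x_1,\dots)$. Its standard basis is $e_0,e_1,\dots$. Inner products are linear in the first variable, and $^\star$ denotes the adjoint.
\item $P_n$ is the orthogonal projection onto the span of $e_0,\dots,e_n$, with $P_{-1}:=0$. The signals that vanish up to time $n$ form the subspace $N_n:=(I-P_n)\ell^2$.
\item $\B$ and $\mathcal K$ are the bounded and the compact operators on $\ell^2$. An operator $Q\in\B$ is causal if its matrix is lower triangular, that is,
\[
(Qx)_n=0\qquad\text{for all } n\ge0,\ x\in N_n .
\]
The causal operators form the algebra $\Bc$.
\item $\mathcal C_1$ and $\mathcal C_2$ are the trace class and the Hilbert--Schmidt class, with norms $\|\cdot\|_1$ and $\|\cdot\|_2$. We use the standard bound $|\tr(TA)|\le\|T\|_1\|A\|$.
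\item $x\otimes y$ is the operator $z\mapsto\ip{z}{y}x$. It satisfies $\|x\otimes y\|_1=\|x\|\|y\|$ and $\tr((x\otimes y)A)=\ip{Ax}{y}$.
\item A partial isometry is an operator that is isometric on the orthogonal complement of its kernel. Every co-isometry, meaning an operator $V$ with $VV^\star=I$, is a partial isometry.
\end{itemize}

\section{Introduction}
Optimal disturbance rejection for LTV systems leads to the problem of finding the distance $\mu$ from an operator $X\in\B$ to $\Bc$ \cite{ff,fein}. In \cite{dj}, Djouadi showed that this distance is attained and equals a supremum over strictly causal trace class operators. For compact $X$ he showed that the supremum is attained as well, and that the optimum has a TV allpass property. These are Theorems 1 and 2 of \cite{dj}, which together we take as its main result. The proof uses the preannihilator of a nest algebra, Banach space duality, the splitting of functionals on $\B$ into trace class and singular parts, and the spectral decomposition of a dual optimizer. It also quotes the formula
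\[
\mu=\sup_n\|P_nX(I-P_n)\|.
\]

This formula is due to Arveson \cite{arv}. In \cite{lance}, Lance proved it by duality, decomposing triangular trace class operators into rank one pieces. The shortest earlier proof known to us is that of Power \cite{pow80}, which applies Parrott's $2\times2$ completion theorem \cite{par,dkw} repeatedly. Parrott's theorem is usually proved by factoring through defect operators $(I-C^\star C)^{1/2}$. This route produces an error of least norm, which need not be a multiple of a partial isometry. See \cite{dav} for an account of the distance formula.

One-step extensions and errors of constant modulus go back, in the time-invariant case, to Adamjan, Arov and Krein \cite{aak}. Ball and Gohberg \cite{bg} describe the solutions of triangular completion problems by linear fractional maps. Bakonyi and Woerdeman \cite{bw92,bw93} parametrize contractive completions and give criteria for the existence of isometric, co-isometric and unitary ones.

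In this paper we keep the one-step scheme of \cite{aak,par,pow80} but strengthen the induction hypothesis: the rows of the normalized error are required to be \emph{orthonormal}. The defect operator of the rows already chosen is then an orthogonal projection. The required case of Parrott's theorem becomes a single application of the Riesz theorem, which we write out. The stronger hypothesis can be maintained because row $n$ has $n+1$ free entries and only $n$ predecessors. The spare direction is used to bring the row to unit length.

This one induction replaces the duality theorems and the completion theorem. The proof of the main result needs no operator square root, factorization or weak compactness argument, and the allpass property is simply the induction hypothesis. The conclusion is also stronger. The argument in \cite{dj} shows that the normalized error is isometric on the range of a dual optimizer. We prove this too, and our normalized error is in addition a co-isometry of the whole space whenever $\mu>0$. The norm formulas below are known, and the existence of a co-isometric error is close to the results of \cite{bw92,bw93}. Our contribution is the direct proof.

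Section \ref{form} sets up the problem. Sections \ref{dual} and \ref{allpass} prove the main result. Section \ref{hankel} derives the Hankel formula, Section \ref{mixed} treats mixed sensitivity, and Section \ref{concl} concludes. Theorems 1--4 correspond to the four theorems of \cite{dj} with the same numbers. We do not address the further assertions made there on compact optimal parameters, uniqueness of the dual optimizer, numerical schemes, or flatness in the mixed sensitivity problem.

\section{Problem formulation}\label{form}
In terms of the Youla parameter $Q\in\Bc$, the closed loop is $T_1-T_2QT_3$ with $T_1,T_2,T_3\in\Bc$. Following \cite{dj}, write $T_2=T_{2i}T_{2o}$ and $T_3=T_{3o}T_{3i}$ for the factorizations into causal inner and outer parts. The standing assumption there is
\begin{description}
\item[(A1)] $T_{2o}$ and $T_{3o}$ are invertible in $\Bc$.
\end{description}
In this setting $T_{2i}$ is an isometry, $T_{3i}$ is a co-isometry, and the outer factors can be absorbed into $Q$. Theorems 1--3 of \cite{dj} concern the distance
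\begin{equation}\label{mu}
\mu:=\inf_{Q\in\Bc}\|X-Q\|,\qquad X:=T_{2i}^\star T_1T_{3i}^\star .
\end{equation}
This is the optimal closed-loop norm when the inner factors are unitary. The non-unitary case is covered at the end of Section \ref{mixed}.

Assumption (A1) serves only to arrive at (\ref{mu}), so from now on $X$ is \emph{any} element of $\B$. We call $Q\in\Bc$ optimal if $\|X-Q\|=\mu$. Where indicated, we also assume
\begin{description}
\item[(A2)] $X$ is compact.
\end{description}

Define the corners of $X$ and the space of dual variables by
\[
\Gamma_n:=P_nX(I-P_n),\qquad
S:=\{T\in\mathcal C_1:\ \ip{Te_j}{e_i}=0\text{ whenever } i\le j\}.
\]
Thus $S$ consists of the strictly causal trace class operators.\footnote{This is the space used in Sections 6 and 8 of \cite{dj}. In its displayed definition, equation (11) there, the indices $n$ and $n+1$ should be interchanged. Otherwise $X=T=P_0$ would contradict the duality formula.}

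\section{Duality}\label{dual}
Everything rests on the following converse of Bessel's inequality.

\begin{lemma}\label{key}
Let $L_0\supseteq L_1\supseteq\cdots$ be linear subspaces, not necessarily closed, of a Hilbert space $\mathcal H$, with $\dim L_n^\perp>n$. Let $f_n$ be a linear functional on $L_n$, and suppose that
\begin{equation}\label{bessel}
\sum_{k=0}^n|f_k(x)|^2\le\|x\|^2\qquad\text{for all } n\ge0,\ x\in L_n .
\end{equation}
Then there is an orthonormal sequence $v_0,v_1,\dots$ in $\mathcal H$ such that $f_n(x)=\ip{x}{v_n}$ for all $n\ge0$ and $x\in L_n$.
\end{lemma}
{\bf Proof.} Let $n\ge0$ and suppose that $v_k$ has been chosen for $k<n$. Let $\Pi$ be the orthogonal projection onto $\{v_k:k<n\}^\perp$. For $x\in L_n$ and $k<n$ we have $f_k(x)=\ip{x}{v_k}$, so
\[
|f_n(x)|^2\le\|x\|^2-\sum_{k<n}|\ip{x}{v_k}|^2=\|\Pi x\|^2 .
\]
Hence $\Pi x\mapsto f_n(x)$ is a well defined functional of norm at most one on $\Pi L_n$. The Riesz theorem gives $w\in\overline{\Pi L_n}$ with $\|w\|\le1$ and
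\[
f_n(x)=\ip{\Pi x}{w}=\ip{x}{w},\qquad x\in L_n .
\]
Since $\dim L_n^\perp>n$, some unit vector $u\in L_n^\perp$ is orthogonal to the $n$ vectors already chosen. It is also orthogonal to $w$, because $\ip{\Pi x}{u}=\ip{x}{u}=0$ for $x\in L_n$. Therefore
\[
v_n:=w+\sqrt{1-\|w\|^2}\;u
\]
is a unit vector, is orthogonal to its predecessors, and represents $f_n$ on $L_n$. $\blacksquare$

\medskip
We apply the lemma to the rows of $X$.

\begin{theorem}\label{t1}
For every $X\in\B$ there is $Q_o\in\Bc$ such that
\begin{equation}\label{duality}
\mu=\|X-Q_o\|=\sup_{T\in S,\ \|T\|_1\le1}|\tr(TX)|=\sup_{n\ge0}\|\Gamma_n\|
\end{equation}
and
\begin{equation}\label{flat}
(X-Q_o)(X-Q_o)^\star=\mu^2I .
\end{equation}
\end{theorem}
{\bf Proof.} Put $d:=\sup_n\|\Gamma_n\|$. For unit vectors $x\in N_n$ and $y\in P_n\ell^2$, the operator $T=x\otimes y$ lies in $S$, has trace norm one, and gives $\tr(TX)=\ip{\Gamma_nx}{y}$. For any $T\in S$ and $Q\in\Bc$, the matrix of $TQ$ has zero diagonal, so $|\tr(TX)|=|\tr(T(X-Q))|\le\|T\|_1\|X-Q\|$. These two facts give
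\begin{equation}\label{weak}
d\le\sup_{T\in S,\ \|T\|_1\le1}|\tr(TX)|\le\mu .
\end{equation}

If $d=0$, then $X$ is causal and we take $Q_o=X$. Otherwise apply Lemma \ref{key} with $\mathcal H=\ell^2$, $L_n=N_n$ and $f_n(x)=(Xx)_n/d$. Here $\dim N_n^\perp=n+1$, and (\ref{bessel}) is the inequality $\|\Gamma_n\|\le d$. Define
\[
Vx:=\bigl(\ip{x}{v_n}\bigr)_{n\ge0},\qquad Q_o:=X-dV .
\]
Because the $v_n$ are orthonormal, $V$ is bounded and $VV^\star=I$. For $x\in N_n$ we have $(Q_ox)_n=(Xx)_n-d\,f_n(x)=0$, so $Q_o$ is causal. Thus $\mu\le\|X-Q_o\|=d$. Together with (\ref{weak}), this proves (\ref{duality}) and (\ref{flat}). $\blacksquare$

\section{TV Allpass Property of the Optimum}\label{allpass}
Identity (\ref{flat}) is already an allpass condition. Compactness is needed only to attain the suprema in (\ref{duality}). As in \cite{dj}, let $\mu_{oo}:=\inf_{Q\in\mathcal K}\|X-Q\|$.

\begin{theorem}\label{t2}
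Assume (A2), and let $Q_o$ be the optimal parameter of Theorem \ref{t1}.
\begin{itemize}
\item[i)] There is a rank one operator $T_o\in S$ with $\|T_o\|_1=1$ and
\[
\mu=\|X-Q_o\|=|\tr(T_oX)|=\max_{n\ge0}\|\Gamma_n\| .
\]
\item[ii)] If $\mu>\mu_{oo}$, then $(X-Q_o)/\|X-Q_o\|$ is a co-isometry, and hence a partial isometry. Moreover, for every optimal $Q$, including $Q_o$, the operator $(X-Q)/\mu$ is isometric on the range of $T_o$. All optimal parameters agree on that range.
\end{itemize}
\end{theorem}
{\bf Proof.} i) Since $X$ is compact, $\|\Gamma_n\|\le\|X(I-P_n)\|\to0$. By (\ref{duality}), $\mu=\|\Gamma_m\|$ for some $m$. As $\Gamma_m$ has finite rank, there are unit vectors $x\in N_m$ and $y\in P_m\ell^2$ with $\Gamma_mx=\mu y$. Take $T_o:=x\otimes y$.

ii) Here $\mu>0$, and the first assertion is (\ref{flat}). If $Q$ is optimal, the vector $(X-Q)x$ has norm at most $\mu$, while its projection $P_m(X-Q)x=\Gamma_mx=\mu y$ has norm $\mu$. Hence $(X-Q)x=\mu y$. Since $x$ spans the range of $T_o$, the remaining assertions follow. $\blacksquare$

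\medskip
The condition $\mu>\mu_{oo}$ cannot be dropped. Under (A2) we have $\mu_{oo}=0$, so the condition fails exactly when $\mu=0$. The optimal error is then zero and cannot be normalized. This completes the proof of the main result. The next two remarks describe its scope.

\medskip\noindent
{\bf Remark 1.} Part ii) holds for every dual optimizer, by the alignment argument of \cite{dj}. Let $T\in S$ satisfy $\|T\|_1=1$ and $|\tr(TX)|=\mu$. After multiplying by a unimodular scalar, assume $\tr(TX)=\mu$. Take a singular value expansion $T=\sum_js_j\,x_j\otimes y_j$, with $s_j>0$ and $\sum_js_j=1$. For optimal $Q$,
\[
\mu=\sum_js_j\ip{(X-Q)x_j}{y_j}.
\]
Each inner product has modulus at most $\mu$, so each equals $\mu$, and $(X-Q)x_j=\mu y_j$. Both families are orthonormal, and the $x_j$ span the closure of the range of $T$. This gives the claim.

\medskip\noindent
{\bf Remark 2.} To obtain a partial isometry on all of $\ell^2$, the optimal parameter must be chosen suitably. For $X=e_0\otimes e_1+\frac12e_1\otimes e_2$ we have $\mu=\|X\|=1$. Thus $Q=0$ is optimal, although $X$ is not a partial isometry. Lemma \ref{key} gives instead, for a suitable choice of signs,
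\[
X-Q_o=\begin{pmatrix}0&1&0\\ \sqrt3/2&0&1/2\\ -1/2&0&\sqrt3/2\end{pmatrix}\oplus I .
\]
By (\ref{flat}), our $Q_o$ is not compact when (A2) holds and $\mu>0$. This is unavoidable whenever the ranks of the $\Gamma_n$ are unbounded, because a compact partial isometry has finite rank and each $\Gamma_n$ is a corner of $X-Q_o$.

\section{Triangular Projections and the Hankel Operator}\label{hankel}
Let $\mathcal A_2:=\mathcal C_2\cap\Bc$, and let $\mathcal P$ be the orthogonal projection of $\mathcal C_2$ onto $\mathcal A_2$. The TV Hankel operator of \cite{pow85,dj} is
\[
H_XA:=(I-\mathcal P)(XA),\qquad A\in\mathcal A_2 .
\]
In \cite{dj} its norm is found through the Riesz factorization of causal trace class operators. With Theorem \ref{t1} in hand, it is enough to look at columns.

\begin{theorem}\label{t3}
For every $X\in\B$ we have $\mu=\|H_X\|$. Under (A2), $H_X$ is compact, and so has a maximizing vector. For any maximizing vector $A$ and any optimal $Q$,
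\[
QA=XA-H_XA .
\]
\end{theorem}
{\bf Proof.} Listing the columns $a_j:=Ae_j$ identifies $\mathcal A_2$ with $\bigoplus_{j\ge0}N_{j-1}$. The projection $I-\mathcal P$ keeps the entries above the diagonal, so
\begin{equation}\label{cols}
(H_XA)e_j=P_{j-1}Xa_j=\Gamma_{j-1}a_j .
\end{equation}
Thus $H_X$ is the direct sum of the finite rank operators $\Gamma_n|_{N_n}$, $n\ge-1$. Its norm is $\sup_n\|\Gamma_n\|=\mu$. Under (A2) we have $\|\Gamma_n\|\to0$, so it is compact.

If $\|A\|_2=1$ and $\|H_XA\|_2=\mu$, then $(X-Q)A$ has Hilbert--Schmidt norm at most $\mu$, while its projection $(I-\mathcal P)((X-Q)A)=H_XA$ has norm $\mu$. Hence $(X-Q)A=H_XA$. $\blacksquare$

\section{The Mixed Sensitivity Problem for LTV Systems}\label{mixed}
Under its invertibility assumption (A3), Section 9 of \cite{dj} writes the mixed sensitivity problem in the form
\begin{equation}\label{muo}
\mu_o:=\inf_{Q\in\Bc}\|Y-RQ\|,\qquad R^\star R=I .
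\end{equation}
There $Y=\binom{W}{0}$, with $W$ the sensitivity weight, and $R=\binom{R_{21}}{R_{22}}$. We allow any bounded $Y$ and any isometry $R$ from $\ell^2$ into a common Hilbert space. In this section put
\[
X:=R^\star Y,\qquad\Omega:=(I-RR^\star)Y,
\]
so that $X=R_{21}^\star W$ in the case of \cite{dj}. The TV Toeplitz operator on $\mathcal A_2$ is $T_{\Omega^\star\Omega}A:=\mathcal P(\Omega^\star\Omega A)$.

The next formula is obtained in \cite{dj} from the commutant lifting theorem for nest algebras. We use Lemma \ref{key}, together with the customary device of passing to $\gamma^2I-\Omega^\star\Omega$ in a two-block problem (see \cite{ff,fein}).

\begin{theorem}\label{t4}
If $Y$ is bounded and $R$ is an isometry, then the infimum in (\ref{muo}) is attained, and
\[
\mu_o^2=\|H_X^\star H_X+T_{\Omega^\star\Omega}\| .
\]
\end{theorem}
{\bf Proof.} Let $\gamma\ge0$ be the least constant such that
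\begin{equation}\label{gam}
\|P_nXx\|^2+\|\Omega x\|^2\le\gamma^2\|x\|^2\qquad\text{for all } n\ge-1,\ x\in N_n .
\end{equation}
By (\ref{cols}), the positive operator $H_X^\star H_X+T_{\Omega^\star\Omega}$ has the quadratic form
\[
A\longmapsto\sum_{j\ge0}\bigl(\|P_{j-1}Xa_j\|^2+\|\Omega a_j\|^2\bigr).
\]
The columns $a_j\in N_{j-1}$ vary independently, so its norm is $\gamma^2$. Splitting along the range of $R$ gives
\begin{equation}\label{split}
\|(Y-RQ)x\|^2=\|(X-Q)x\|^2+\|\Omega x\|^2 .
\end{equation}
Since $P_n(X-Q)x=P_nXx$ for $Q\in\Bc$ and $x\in N_n$, it follows that $\mu_o\ge\gamma$.

For the converse, the case $n=-1$ of (\ref{gam}) allows us to define $D:=(\gamma^2I-\Omega^\star\Omega)^{1/2}$. Then (\ref{gam}) says that $\|P_nXx\|\le\|Dx\|$ on $N_n$. In $\mathcal H=\ell^2\oplus\ell^2$ take
\[
L_n:=\{(Dx,0):x\in N_n\},\qquad f_n(Dx,0):=(Xx)_n\quad(x\in N_n).
\]
The last inequality shows that $f_n$ is well defined and that (\ref{bessel}) holds. The second summand of $\mathcal H$ makes $L_n^\perp$ infinite dimensional. Let $v_n$ be given by Lemma \ref{key}, and set
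\[
Ex:=\bigl(\ip{(Dx,0)}{v_n}\bigr)_{n\ge0},\qquad Q_o:=X-E .
\]
Bessel's inequality gives $\|Ex\|\le\|Dx\|$ for all $x$. Also $(Q_ox)_n=0$ for $x\in N_n$, so $Q_o\in\Bc$. By (\ref{split}),
\[
\|(Y-RQ_o)x\|^2\le\|Dx\|^2+\|\Omega x\|^2=\gamma^2\|x\|^2 .
\]
Hence $\mu_o=\|Y-RQ_o\|=\gamma$. $\blacksquare$

\medskip
Theorem \ref{t4} also gives the optimal closed-loop norm in Section \ref{form} when $T_{2i}$ is not unitary. The matrix of $T_{3i}$ is lower triangular with orthonormal rows, so by induction on the rows it is a diagonal unitary. Therefore
\[
\|T_1-T_{2i}QT_{3i}\|=\|T_1T_{3i}^\star-T_{2i}Q\|,
\]
which has the form (\ref{muo}). The term $\Omega$ cannot in general be omitted. If $T_{2i}$ is the forward shift, $T_{3i}=I$ and $T_1=P_0$, then the distance (\ref{mu}) is $0$, whereas the optimal closed-loop norm is $1$.

\section{Conclusion}\label{concl}
For scalar signals on the nonnegative integers, the strictly upper triangular part of a bounded operator with contractive corners can be completed to a matrix with orthonormal rows. This fact, proved by one elementary induction, gives the existence of an optimal Youla parameter, the duality formula and an allpass optimal error. Compactness of $X$ adds a rank one dual optimizer, on whose range all optimal parameters agree. The Hankel and Hankel--Toeplitz formulas follow from the same lemma once those operators are read column by column.

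\end{document}
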